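# Approximating the share of choices in conjoint product design: Logarithmic limits and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kohli and Krishnamurti (1989) proved that it is NP-hard to design a product that wins the largest number of $I$ consumers away from their status-quo items. We show that, under the randomized exponential time hypothesis, no polynomial-time algorithm can be guaranteed to win $\omega(\log I)$ consumers. This holds even if all part worths are 0 or 1 and some product wins all but an arbitrarily small fixed fraction of the market. Assuming only P $\ne$ NP, a guarantee of $I^\epsilon$ consumers is impossible for deterministic algorithms on such instances. The hard instances have attributes with many levels. We also give two deterministic polynomial-time heuristics. One has performance ratio $\Omega(\log I/(I\log(B+2)))$ for $B$-bit part worths, which under the first hypothesis is the best possible order for every fixed $B$. The other has ratio $\Omega((\log I)^{1/4}/I)$ for arbitrary rational part worths.

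**Keywords:** Computational complexity, hardness of approximation, heuristics, worst case, conjoint analysis

## 1. Introduction

Conjoint analysis describes a product by one level of each of several attributes. A consumer attaches a part worth to every level, and the utility of a product is the sum of its part worths. A new product *wins* a consumer if its utility exceeds that of the consumer's status-quo item. The share-of-choices problem asks for a product that wins as many of $I$ consumers as possible.

Kohli and Krishnamurti (1989) proved that the problem is NP-hard. They also proposed two heuristics and gave examples on which the performance ratios (consumers won, divided by the optimum) are $2/I$ and $1/I$. Exact methods without polynomial time bounds were developed later (Camm, Cochran, Curry and Kannan, 2006).

The strongest earlier hardness bounds known to us come from the independent set problem. Amaldi and Kann (1995) reduced it to maximizing the number of satisfied linear inequalities in binary variables. In the present setting, one takes a consumer for each vertex and lets each edge be an attribute that favors one of its endpoints. Consequently a ratio of $I^{\epsilon}/I$ is NP-hard to attain (Håstad, 1999; Zuckerman, 2007). A ratio of $2^{(\log I)^{3/4+\epsilon}}/I$ is unattainable unless NP has randomized quasi-polynomial algorithms (Khot and Ponnuswami, 2006). Related hardness results are due to Clifford and Popa (2011) for maximum subset intersection, and to Akchen and Mišić (2021, revised version) for logit-based product design.

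Reductions with one consumer per vertex cannot reach the order $\log I/I$, because independent set can be approximated with ratio $\Omega((\log I)^3/(I(\log\log I)^2))$ (Feige, 2004). On the algorithmic side, a standard way to obtain the ratio $\log I/I$ is to examine all subsets of blocks of $\log I$ elements (Halldórsson, 2000). This requires a test for whether a given set of consumers can be won together, and with general part worths that question contains the partition problem already for two consumers. Two questions therefore remain:

(i) By how much can a polynomial-time heuristic improve on the ratio $1/I$, and does it help if some product wins nearly everyone?

(ii) Which heuristics attain such an improvement?

Section 2 shows that the improvement is at most logarithmic, under a hypothesis about cliques that follows from the randomized exponential time hypothesis (Theorem 1). This holds even with 0–1 part worths and an optimal share close to one. The section also shows that the ratio $I^\epsilon/I$ remains NP-hard under the same two restrictions (Theorem 2). Neither theorem bounds the number of levels per attribute. Section 3 describes a linear relaxation and its rounding, and Section 4 builds two heuristics from them. Section 5 proves that the first matches Theorem 1 when the part worths have a fixed number of bits, and that the second improves on $1/I$ by a factor of order $(\log I)^{1/4}$ for all rational part worths (Theorem 3).

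## 2. Inapproximability of the share-of-choices problem

Let $\Theta=\{1,\dots,I\}$ be the consumers, with $I\ge2$. Let $\Omega=\{1,\dots,K\}$ be the attributes and $\Phi_k$ the levels of attribute $k$. Consumer $i$ has part worth $w_{ijk}$ for level $j\in\Phi_k$. Rational part worths can be shifted and scaled, so we assume that they lie in $\{0,1,\dots,2^B-1\}$, with $B\ge1$ as small as possible.

A *profile* is a vector $p=(p_1,\dots,p_K)$ with $p_k\in\Phi_k$. Each consumer has a status-quo profile, whose utility we call $u_i$. Put

$$c_i(p)=\sum_{k\in\Omega}w_{ip_kk}-u_i. \tag{1}$$

Then $p$ wins $i$ exactly when $c_i(p)\ge1$. Let $n(\mathrm{OPT})$ be the largest number of consumers won by one profile. We write $\log$ for the logarithm to base 2.

**Clique hypothesis.** There is no constant $c$ such that, for every fixed $q$, a bounded-error randomized algorithm decides in time $O(N^c)$ whether an $N$-vertex graph has a clique of size $q$. The constant hidden in $O(\cdot)$ may depend on $q$.

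This is a randomized form of FPT $\ne$ W[1]. It follows from the randomized exponential time hypothesis, which states that for some $\eta>0$ no randomized algorithm solves 3-satisfiability on $\nu$ variables in time $O(2^{\eta\nu})$ (cf. Chen, Huang, Kanj and Xia, 2006). Indeed, splitting $m$ clauses into $q$ groups gives a $q$-clique instance with at most $q\,7^{\lceil m/q\rceil}$ vertices, and one may assume $m=O(\nu)$ by the sparsification lemma (Impagliazzo, Paturi and Zane, 2001).

**Theorem 1.** *Assume the clique hypothesis. Fix $0<\delta<1$ and a function $g$ with $g(I)\to\infty$. Then no randomized polynomial-time algorithm has the following guarantee: on every instance with 0–1 part worths, sufficiently large $I$ and $n(\mathrm{OPT})\ge(1-\delta)I$, it finds with probability at least $1/2$ a profile that wins at least $g(I)\log I$ consumers.*

The proof uses two lemmas. A *veto system* consists of a finite set $V$, attributes whose levels are subsets of $V$, and a veto set $X_i\subseteq V$ for each consumer. For a profile $p$, let $U(p)$ be the union of its levels. Consumer $i$ *accepts* $p$ if $U(p)\cap X_i=\emptyset$. Maximizing acceptances is a form of maximum subset intersection.

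**Lemma 1.** *A veto system can be converted in polynomial time to a share-of-choices instance with the same consumers, 0–1 part worths and one extra two-level attribute, such that a profile wins $i$ if and only if it has the first level of the extra attribute and $i$ accepts its remaining levels.*

**Proof.** An original level is worth 1 to consumer $i$ if it is disjoint from $X_i$, and 0 otherwise. The first extra level is worth 1 to everyone, and the second is worth 0.

Suppose that every original attribute has a level worth 1 to $i$. Let the status quo of $i$ consist of such levels and the second extra level. Then $i$ is won exactly by the profiles in which every level is worth 1. If some original attribute has no level worth 1, then $i$ accepts nothing, and we let the status quo be a profile of maximum utility to $i$. ∎

The next lemma certifies that a sparse graph has no $q$-clique. We will create one attribute for each of many possible certificates. This plan follows Guruswami and Ren (2026), who obtained a gap of order $\log N/\log\log N$ for parameterized set cover; see also Lin and Zheng (2026). Their certificates for $L$ edges have order $L\log L$ bits. We need $O(L)$ bits, which we obtain by thinning the graph and checking triangles. Recording neighborhoods in labels is reminiscent of Häggkvist and Hell (1993).

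Fix $q\ge3$ and put $d=3q^2$. A *tag* on an edge consists of a direction, an index in $\{1,\dots,2d\}$, and a graph $H$ on $\{1,\dots,2d\}$ with no clique of size $q-1$. The number $Q$ of possible tags depends only on $q$. A tagged triangle is *regular* if two of its edges point away from their common vertex, carry the same graph $H$, and have indices adjacent in $H$.

**Lemma 2.** *(a) Every tagged $q$-clique contains an irregular triangle.*

*(b) Suppose that a graph has no $q$-clique and that every nonempty set of $a$ vertices spans fewer than $da$ edges. Then the graph has a tagging in which all triangles are regular.*

**Proof.** (a) Suppose all triangles are regular. Then none is a directed cycle, so the clique is transitively oriented and has a source $u$. In each triangle containing $u$, only $u$ has two outgoing edges. Hence the $q-1$ edges leaving $u$ carry the same graph $H$ and pairwise adjacent indices. This gives a $(q-1)$-clique in $H$, a contradiction.

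(b) Repeatedly remove a vertex of degree less than $2d$, directing its remaining edges away from it. The resulting orientation is acyclic. Number the out-neighbors of each vertex $u$, and let $H_u$ be the graph they induce, padded with isolated vertices. It has no $(q-1)$-clique. Tag an edge $u\to v$ with $H_u$ and the number of $v$. Every triangle is then regular at its source. ∎

**Proof of Theorem 1.** Suppose such an algorithm exists. Fix $q\ge3$ and let $G$ be a graph on a set $V$ of $N$ vertices. We may assume that $N$ exceeds any constant depending on $q$, $\delta$, $g$ and the algorithm. Set

$$m=\lfloor N^{2/q^2}\rfloor,\quad L=\Big\lfloor\frac{\ln N}{d\ln Q}\Big\rfloor,\quad \rho=\frac1{\lceil 2q/\delta\rceil},\quad I=2^{\lfloor\rho L/4\rfloor},\quad t=\Big\lceil\frac{4\ln N}{\rho}\Big\rceil. \tag{2}$$

Then $I\le2^L\le Q^{dL}\le N$. Also $\log I$ is at least a positive constant times $\ln N$, so $t\le g(I)\log I$ for large $N$.

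Construct a veto system in three random steps.

1. Keep each edge of $G$ independently with probability $1/m$, obtaining $G'$.
2. Draw $N^2$ independent uniform taggings of $G'$. Each defines an attribute, whose levels are the vertex sets of its irregular triangles and the set $V$ itself.
3. For each of $I$ consumers, put each vertex in $X_i$ independently with probability $\rho$.

Step 3 is a sampling argument of the kind used by Berman and Schnitger (1992). All the random choices can be simulated by coin tosses with exponentially small error.

Apply Lemma 1 and run the algorithm, stopping it at its time bound. If it returns a profile $p$ with $|U(p)|<L$, examine the at most $N$ subsets of $U(p)$ for a $q$-clique of $G$. This trial never reports a clique falsely. Suppose that $G$ has a $q$-clique $C$. We show that the trial succeeds with probability at least $1/(10N)$.

*Step 1.* The clique $C$ survives with probability at least $m^{-q^2/2}\ge1/N$. For large $N$ we have $L/m\le N^{-1/q^2}$. The probability that some set of $a$ vertices, $1\le a\le L$, spans at least $da$ edges of $G'$ is therefore at most

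$$\sum_{a=1}^{L}N^a\binom{a^2}{da}m^{-da}\le\sum_{a=1}^{L}\big(N(L/m)^d\big)^a\le\frac2{N^2}. \tag{3}$$

So with probability at least $1/(2N)$, the clique survives and no such set exists. Fix a graph $G'$ with both properties.

*Step 2.* Let $U$ be a set of at most $L$ vertices containing no $q$-clique of $G'$. It spans fewer than $dL$ edges. By Lemma 2(b), a random tagging makes all its triangles regular with probability at least $Q^{-dL}\ge1/N$. Except with probability $(N+1)^Le^{-N}=o(1)$, we obtain:

(i) For every such $U$, some attribute has no level contained in $U$.

*Step 3.* The probability that the veto sets of some $t$ consumers all miss some set of $L$ vertices is at most

$$I^tN^L(1-\rho)^{tL}\le\exp(t\ln I+L\ln N-\rho tL)\le e^{-\rho tL/2}=o(1). \tag{4}$$

Outside this event:

(ii) Every profile accepted by at least $t$ consumers has $|U(p)|<L$.

By Lemma 2(a), every attribute has a level inside $C$, so some profile has $U(p)\subseteq C$. The expected number of veto sets meeting $C$ is at most $q\rho I\le\delta I/2$. By Markov's inequality, with probability at least $1/2$:

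(iii) $n(\mathrm{OPT})\ge(1-\delta)I$.

If (i)–(iii) hold, the algorithm wins at least $t$ consumers with probability at least $1/2$. Its profile then has $|U(p)|<L$ by (ii), and $U(p)$ contains a $q$-clique by (i). The success probability of a trial is thus at least $\frac1{2N}(\frac12-o(1))\frac12\ge\frac1{10N}$.

Repeating the trial $20N$ times decides the clique problem with bounded error. Each instance has at most $N$ consumers, $N^2+1$ attributes and at most $N^3$ levels per attribute. The exponent of the total running time is therefore independent of $q$, contrary to the hypothesis. ∎

The next theorem has a weaker conclusion but needs no hypothesis.

**Theorem 2.** *For every fixed $0<\epsilon<1$, it is NP-hard to distinguish instances with $n(\mathrm{OPT})\ge(1-\epsilon)I$ from instances with $n(\mathrm{OPT})<I^\epsilon$, even if all part worths are 0 or 1.*

**Proof.** We may take $\epsilon$ rational. We use two published results, the second in the manner of Zuckerman (2007).

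A label cover instance is a bipartite multigraph with a set of admissible label pairs on each edge. Its value is the largest fraction of edges made admissible by one labeling of the vertices. For every constant $c$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$, where $N$ bounds the numbers of edges and labels (Dinur and Steurer, 2014, Corollary 1.4 of the arXiv version). Any edge weights can be replaced by polynomially many parallel edges while at most doubling the value. We may assume that every edge has an admissible pair and that $N$ is large.

Second, there is an absolute constant $c_0$ with the following property. For $h\ge4\ell$ there are $D\le h^{c_0}$ and a polynomial-time map $\Gamma:\{0,1\}^h\times\{1,\dots,D\}\to\{0,1\}^{2\ell}$ such that, for every set containing at most half of the range, fewer than $2^{4\ell}$ strings $x$ have all $D$ values $\Gamma(x,\cdot)$ in that set. This is the extractor of Guruswami, Umans and Vadhan (2009) with min-entropy $4\ell$ and error $1/4$.

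Take $c=2c_0+2$ and a label cover instance with edge set $E$. Let $V$ consist of the triples $(e,u,a)$, where $u$ is an endpoint of $e$ and $a$ is a label. Each edge $uv$ is an attribute. For each of its admissible pairs $(a,b)$ it has a level, consisting of all triples of the forms $(\cdot,u,a)$ and $(\cdot,v,b)$.

Put $\beta=2|E|$, $\ell=\lceil3\log N\rceil$ and $h=\lceil6\ell/\epsilon\rceil$. Embed $V$ in the field $F$ of order $2^\ell$, and identify $\{0,1\}^{2\ell}$ with $F^2$. Let $\rho$ be the power of $1/2$ with

$$\frac{\epsilon}{2D\beta}<\rho\le\frac{\epsilon}{D\beta},$$

and fix $Z\subseteq F$ of size $\rho|F|$. For $\sigma\in F^2$, put $X(\sigma)=\{v\in V:\sigma_1v+\sigma_2\in Z\}$. For uniform $\sigma$, the events $v\in X(\sigma)$ are pairwise independent and have probability $\rho$.

There is one consumer for each $(x,\tau)\in\{0,1\}^h\times F^2$, with veto set

$$\bigcup_{y=1}^{D}X(\Gamma(x,y)+\tau). \tag{5}$$

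Thus $I=2^{h+2\ell}$ is polynomial in $N$. Apply Lemma 1.

*Case 1. The value is 1.* A satisfying labeling gives a profile with $|U(p)|=\beta$. For a random consumer, each $\Gamma(x,y)+\tau$ is uniform. Hence the fraction of veto sets meeting $U(p)$ is at most $D\beta\rho\le\epsilon$.

*Case 2. The value is at most $(\log N)^{-c}$.* Take any profile $p$, and let $l_u$ be the number of labels it uses at vertex $u$. Then $|U(p)|=\sum_{uv\in E}(l_u+l_v)$. Choosing one of these labels at random at each vertex makes $uv$ admissible with probability at least $1/(l_ul_v)\ge4/(l_u+l_v)^2$. By convexity, the value is at least $(\beta/|U(p)|)^2$. Hence $|U(p)|\ge\beta(\log N)^{c_0+1}$, and so $\rho|U(p)|\ge2$ for large $N$.

By Chebyshev's inequality, $X(\sigma)$ misses $U(p)$ for at most half of all $\sigma$. For each $\tau$, therefore, fewer than $2^{4\ell}$ consumers $(x,\tau)$ accept $p$. The total is less than $2^{6\ell}\le I^\epsilon$. ∎

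## 3. Linear relaxation and rounding

A *fractional profile* is a vector $z\ge0$ with $\sum_{j\in\Phi_k}z_{jk}=1$ for every $k$. It *uses* the levels with $z_{jk}>0$. Extend (1) by

$$c_i(z)=\sum_{k\in\Omega}\sum_{j\in\Phi_k}w_{ijk}z_{jk}-u_i. \tag{6}$$

Finding a fractional profile that uses only specified levels and meets specified lower bounds on the $c_i(z)$ is a linear program. We round it by combining the fourth moment method (Berger, 1997) with the sample space construction of Koller and Megiddo (1994).

**Lemma 3.** *Given $z$, one can compute in polynomial time a probability distribution on at most $4I+1$ profiles $p$ with the following property. Let $i$ be a consumer whose part worths for the used levels differ by at most $R$ within each attribute. Then $Y=c_i(p)-c_i(z)$ satisfies, for $0<M\le R$,*

$$\Pr(Y>-M)\ge\frac{M}{16R}, \tag{7}$$

$$\Pr(Y<-M)\le16\,(R/M)^2\,\Pr(Y\ge0). \tag{8}$$

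**Proof.** First choose the levels independently according to $z$. Then $Y$ is a sum of independent terms with mean zero and absolute value at most $R$. With $\sigma^2=\mathrm EY^2$,

$$\mathrm EY=0,\qquad \mathrm EY^4\le3\sigma^4+R^2\sigma^2. \tag{9}$$

We derive (7) and (8) from (9) alone. Both are trivial if $\sigma=0$. Otherwise, Hölder's inequality gives $(\mathrm E|Y|)^2\ge\sigma^6/\mathrm EY^4$. The Cauchy–Schwarz inequality gives $(\mathrm E|Y|/2)^2=(\mathrm E\max\{Y,0\})^2\le\sigma^2\Pr(Y>0)$. Hence

$$\Pr(Y>0)\ge\frac{\sigma^2}{12\sigma^2+4R^2}\ge\frac1{16}\min\{1,\sigma^2/R^2\}. \tag{10}$$

Since $\Pr(Y<-M)\le\min\{1,\sigma^2/M^2\}$, this proves (8). It also proves (7) if $\sigma^2\ge RM$. If $\sigma^2<RM$, Cantelli's inequality gives $\Pr(Y>-M)\ge M^2/(\sigma^2+M^2)\ge M/(2R)$.

It remains to reproduce the first four moments with few profiles. Process the attributes in order. Maintain a distribution on partial profiles under which each consumer's partial utility has the same first four moments as under independent choice. Appending an independent level of the next attribute preserves this property, by the binomial theorem.

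The new probabilities are a nonnegative solution of $4I+1$ linear equations: four for each consumer, and one for the total mass. Replace them by a basic nonnegative solution, which has at most $4I+1$ positive entries. The coefficients are powers of partial utilities and the right-hand sides are moments under independent choice, so all numbers have polynomial length. ∎

We call this distribution the *rounding* of $z$.

## 4. Heuristics

Both heuristics work on a small set $S$ of consumers and try to win $t$ of them. They repeatedly halve the amounts by which consumers fall short of being won. If some unknown profile wins all of $S$, then a profile with small shortfalls either is close to it for most consumers, or allows a search to win $t$ consumers at once. The two heuristics differ in this search and in their parameters.

### The searches

A search receives a target $t$, a profile $y$, a set $T$ of consumers, and numbers $\Delta_i>0$ with

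$$c_i(y)\ge1-\Delta_i\quad\text{for all } i\in T. \tag{11}$$

Write $v_i(k,j)=w_{ijk}-w_{iy_kk}$ for the gain to $i$ from changing attribute $k$ of $y$ to level $j$. The searches are built from three moves, each applied to a set $A\subseteq T$. A move is abandoned if its linear program is infeasible or one of its candidate lists is empty.

*Margin move.* Given $0<M_i\le R_i$, allow only levels with $|v_i(k,j)|\le R_i$ for all $i\in A$. Find $z$ with $c_i(z)\ge1+M_i$ for all $i\in A$. Output the profiles in its rounding.

*Vertex move.* Given $|A|=t$ and $R_i>0$, allow only levels with $v_i(k,j)\le R_i$ for all $i\in A$. Find a vertex of the polytope of fractional profiles with $c_i(z)\ge1+tR_i$ for all $i\in A$. Reset every attribute that uses more than one level to its level in $y$, and output the result.

*Deletion move.* Given $|A|=t$ and a map $\chi:\Omega\to A$, the candidates of $i$ are the pairs $(k,j)$ with $\chi(k)=i$ and $v_i(k,j)\ge2\Delta_i$. Let $\theta_i$ always denote the largest $v_i(k,j)$ among the remaining candidates of $i$. While some candidate $(k,j)$ has $v_{i'}(k,j)<-\theta_{i'}/(2t)$ for some $i'\in A$, delete it. Then change $y$ by applying, for each $i\in A$, one candidate attaining $\theta_i$, and output the result.

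The deletion move combines color coding (Alon, Yuster and Zwick, 1995) with propagation for max-closed constraints (Jeavons and Cooper, 1995).

The **scale search** makes the margin move for every $A\subseteq T$ and every choice of $R_i\in\{1,2,4,\dots,2^B\}$, with $M_i=R_i/8$.

The **scale-free search** does the following.

(a) It outputs every profile that differs from $y$ in one attribute.

(b) It makes the vertex move for every $A$ of size $t$, with $R_i=2\Delta_i$.

(c) For every pair $(k,j)$, it sets $M_i=-v_i(k,j)$ and considers every $A$ on which these numbers are positive. It makes the margin move with $R_i=4t^2M_i$. If $|A|=t$, it also makes the vertex move with $R_i=2tM_i$.

(d) It makes the deletion move for every $A$ of size $t$ and every $\chi$ in a family with the following property: for any distinct attributes $k_i$ $(i\in A)$, some member has $\chi(k_i)=i$ for all $i$. The Appendix gives such a family.

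### The backtracking procedure

The procedure receives a set $S$ of $s$ consumers, a target $t\ge1$, a search, and a number $\lambda\ge2$. Each consumer $i$ has a stack of profiles, whose current height is $h_i$. Put $\Delta(h)=2^{B-h}$. If $y$ is on top of the stack, the *window* of $i$ consists of the levels with

$$|w_{ijk}-w_{iy_kk}|\le\lambda\Delta(h_i). \tag{12}$$

If the stack is empty, the window contains every level. Mistaken windows are undone by backtracking, as in search with unreliable comparisons (Feige, Raghavan, Peleg and Upfal, 1994).

*Initialization.* Make all stacks empty.

*Recursion.* Look for a set $S'\subseteq S$ with $|S'|\ge s/2$ and a fractional profile $z$ such that, for every $i\in S'$, we have $c_i(z)\ge1$ and all used levels lie in the window of $i$.

1. If there is none, remove the top entry of every nonempty stack.
2. Otherwise put $\Delta_i=\Delta(h_i+1)$. From the rounding of $z$, choose a profile $y$ that maximizes the size of
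$$T=\{i\in S':1-\Delta_i\le c_i(y)\le0\}. \tag{13}$$
Run the search on $y$, $T$ and the $\Delta_i$. Push $y$ onto the stack of every $i\in T$.

*Termination.* Stop when a profile in a rounding, or one output by a search, wins at least $t$ consumers. In any case, stop after $sB+1$ rounds.

### The two heuristics

Partition $\Theta$ into $\lceil I/b\rceil$ blocks of at most $b$ consumers. For every subset $S$ of every block, run the backtracking procedure with the parameters in Table 1, provided $t\ge1$. Also generate a profile of maximum utility for each consumer. Return the best profile generated.

**Table 1.** Parameters of the heuristics. The number $f$ is used only in the analysis.

| Heuristic | Search | $b$ | $t$ | $\lambda$ | $f$ |
|---|---|---|---|---|---|
| H1 | scale | $\lceil\log I/\log(B+2)\rceil$ | $\lfloor s/10^4\rfloor$ | $2$ | $1024t$ |
| H2 | scale-free | $\lceil\log I\rceil$ | $\lfloor s^{1/4}/10\rfloor$ | $4t$ | $300t^4$ |

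## 5. Performance evaluation

Let $n(\mathrm H)$ be the number of consumers won by heuristic H. When $n(\mathrm{OPT})\ge1$, its performance ratio is $r(\mathrm H)=n(\mathrm H)/n(\mathrm{OPT})$.

**Theorem 3.** *Both heuristics are deterministic and run in time polynomial in the binary length of the input. On every instance with $n(\mathrm{OPT})\ge1$,*

$$r(\mathrm{H1})\ge\frac{\log I}{4\cdot10^4\,I\log(B+2)},\qquad r(\mathrm{H2})\ge\frac{(\log I)^{1/4}}{40\,I}. \tag{14}$$

The proof rests on two lemmas. Measure the distance between profiles, as seen by consumer $i$, by

$$d_i(y,p)=\max_{k\in\Omega}|w_{ip_kk}-w_{iy_kk}|. \tag{15}$$

**Lemma 4.** *Take either search, with $\lambda$ and $f$ as in Table 1. Suppose that (11) holds, that a profile $p^*$ wins all of $T$, and that $d_i(y,p^*)>\lambda\Delta_i$ for at least $f$ consumers in $T$. Then the search outputs a profile that wins at least $t$ consumers.*

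**Proof.** Write $d_i=d_i(y,p^*)$ and $v_{ik}=v_i(k,p^*_k)$. Call $i$ *far* if $d_i>\lambda\Delta_i$. By (7) with $R=2R_i$, a feasible margin move outputs a profile that wins at least

$$\sum_{i\in A}\frac{M_i}{32R_i} \tag{16}$$

consumers.

*The scale search.* Form $p$ by taking each level from $y$ or $p^*$ according to an independent fair coin. Then

$$c_i(p)=\tfrac12\big(c_i(y)+c_i(p^*)\big)+\tfrac12\sum_k\pm v_{ik},$$

with independent uniform signs. With probability at least $1/4$, a fixed term of largest absolute value equals $d_i$ and the remaining terms have nonnegative sum. For a far consumer, this gives

$$c_i(p)\ge1-\Delta_i/2+d_i/2\ge1+d_i/4.$$

Hence one profile $p$ satisfies this inequality for a set $A$ of at least $256t$ far consumers.

For $i\in A$, the distance $d_i$ is a positive integer below $2^B$. Let $R_i$ be the power of two with $d_i\le R_i<2d_i$. Then $p$ is feasible for the margin move with $M_i=R_i/8$, and (16) is at least $t$.

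*The scale-free search.* We first claim that a vertex move wins all of $A$ whenever

$$\max_k v_{ik}\le R_i\quad\text{and}\quad\min_k v_{ik}\le-2tR_i\quad\text{for all } i\in A. \tag{17}$$

Start from $p^*$ and, for each $i\in A$, reset one attribute attaining the minimum to its level in $y$. Consumer $i$ gains at least $2tR_i$ from one reset and loses at most $R_i$ from each of at most $t-1$ others. So the linear program is feasible. It has $K$ equations and $t$ inequalities besides nonnegativity, so a vertex has at most $K+t$ positive coordinates. At most $t$ attributes therefore use more than one level. Resetting each of them costs $i$ at most $R_i$, which proves the claim.

Let $g_i=\max_kv_{ik}$, attained at attribute $k_i$. A far consumer with $g_i<2\Delta_i$ satisfies (17) with $R_i=2\Delta_i$. If there are $t$ such consumers, step (b) succeeds. We may thus assume that

$$P=\{i\in T:g_i\ge2\Delta_i\}$$

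has at least $299t^4$ members. Say that attribute $k$ *hurts* $i\in P$ if $v_{ik}<-g_i/(2t)$.

*Case 1. At least $t$ members of $P$ have the same $k_i$.* Changing this attribute of $y$ to its level in $p^*$ wins them all. Step (a) succeeds.

*Case 2. Some attribute $k$ hurts at least $129t^3$ members of $P$.* Consider step (c) for the pair $(k,p^*_k)$. Each hurt consumer has $M_i=-v_{ik}>0$ and $g_i<2tM_i$. If $t$ of them have $\min_{k'}v_{ik'}\le-4t^2M_i$, then (17) holds with $R_i=2tM_i$, and the vertex move succeeds.

Otherwise a set $A$ of at least $128t^3$ hurt consumers has $d_i\le4t^2M_i$. Resetting attribute $k$ of $p^*$ to $y_k$ gives $c_i\ge1+M_i$ for all $i\in A$. The margin move is therefore feasible, and (16) is at least $128t^3/(128t^2)=t$.

*Case 3. Neither of the above holds.* For distinct $i,i'\in P$, draw an arc from $i$ to $i'$ if $k_i=k_{i'}$ or $k_i$ hurts $i'$. Every out-degree is at most $130t^3-1$. A graph of average degree $\bar d$ has an independent set containing at least a fraction $1/(\bar d+1)$ of its vertices. So there is an independent set of size at least $|P|/(260t^3)\ge t$. Let $A$ consist of $t$ of its members. Their attributes $k_i$ are distinct, and step (d) tries a map with $\chi(k_i)=i$ for all $i\in A$.

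Each $(k_i,p^*_{k_i})$ is initially a candidate of $i$. As long as all of these candidates remain, $\theta_{i'}\ge g_{i'}$ for every $i'\in A$, and hence

$$v_{i'k_i}\ge-g_{i'}/(2t)\ge-\theta_{i'}/(2t)\quad\text{for all } i,i'\in A.$$

None of them is ever deleted, so the move is completed. Its $t$ changes affect distinct attributes. They give consumer $i$ a total gain of at least

$$\theta_i-(t-1)\frac{\theta_i}{2t}\ge\frac{\theta_i}2\ge\Delta_i.$$

By (11), all of $A$ is won. ∎

**Lemma 5.** *If some profile wins all of $S$ and $t\ge1$, then the backtracking procedure, with either row of Table 1, finds a profile that wins at least $t$ consumers.*

**Proof.** Fix a profile $p^*$ that wins all of $S$. An entry $y$ at height $h$ in the stack of $i$ is *correct* if $d_i(y,p^*)\le\lambda\Delta(h)$, and *wrong* otherwise. Let $\Psi$ be the number of correct entries minus the number of wrong entries, over all stacks. Initially $\Psi=0$. By (13), an entry is pushed to height $h$ only if $\Delta(h)\ge1$. Heights therefore never exceed $B$, and $\Psi\le sB$.

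It suffices to show that every round that fails to win $t$ consumers increases $\Psi$ by at least 1, for then $sB+1$ rounds cannot all fail.

*Case 1. The round removes entries.* Consider the consumers whose stack is empty or has a correct top entry. The profile $p^*$ wins them and lies in all their windows. Since no set $S'$ was found, there are fewer than $s/2$ of them. Thus more than $s/2$ wrong entries and fewer than $s/2$ correct entries are removed.

*Case 2. The round pushes entries.* For $i\in S'$, the part worths of the used levels differ by at most $2\lambda\Delta(h_i)=4\lambda\Delta_i$ within each attribute. This also holds for an empty stack, because $\Delta(0)=2^B$. Since $c_i(z)\ge1$, inequality (8) with $M=\Delta_i$ shows that the rounding satisfies

$$\Pr\big(c_i(p)<1-\Delta_i\big)\le256\lambda^2\Pr\big(c_i(p)\ge1\big). \tag{18}$$

No profile in the rounding wins $t$ consumers, so $\sum_{i\in S'}\Pr(c_i(p)\ge1)<t$. The expected number of consumers excluded by (13) is therefore at most $256\lambda^2t+t$. Hence $|T|\ge s/2-257\lambda^2t$.

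The search also fails, so by Lemma 4 fewer than $f$ of the new entries are wrong. The increase in $\Psi$ is at least

$$s/2-257\lambda^2t-2f. \tag{19}$$

For H1 we have $s\ge10^4t$, and (19) is at least $(5000-1028-2048)t\ge1$. For H2 we have $s\ge10^4t^4$, and (19) is at least $(5000-4112-600)t^4\ge1$. ∎

**Proof of Theorem 3.** The running times are bounded in the Appendix. Since $b\le I$, there are at most $2I/b$ blocks. An optimal profile therefore wins a subset $S$ of some block with

$$b\ge s\ge\frac{b\,n(\mathrm{OPT})}{2I}. \tag{20}$$

Each heuristic wins at least one consumer, because it tries every consumer's favorite profile. By Lemma 5, it wins at least $\max\{1,t\}$. Using $\max\{1,\lfloor x\rfloor\}\ge x/2$, we obtain

$$n(\mathrm{H1})\ge\frac{s}{2\cdot10^4},\qquad n(\mathrm{H2})\ge\frac{s^{1/4}}{20}\ge\frac{s}{20\,b^{3/4}}.$$

Substituting (20) and the values of $b$ gives (14). ∎

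## 6. Conclusion

Under the clique hypothesis, no polynomial-time heuristic for the share-of-choices problem has performance ratio $\omega(\log I/I)$, even when the part worths are 0 or 1 and nearly the whole market can be won. For part worths with a fixed number of bits, the ratio $\Omega(\log I/I)$ is attainable, so the order is exact. With a number of bits polylogarithmic in $I$, the two bounds differ by a factor $O(\log\log I)$. The heuristics establish worst-case guarantees only. Their constants are large, and we have not tested them empirically.

Two questions are left open. For unrestricted part worths, a gap remains between $(\log I)^{1/4}/I$ and $\log I/I$. Our hard instances also use many levels per attribute, and we have not shown that Theorem 1 holds when every attribute has two levels.

## Appendix. Computational complexity of the heuristics

Write $\Pi$ for a fixed polynomial in the input length, which may change from line to line. Each margin or vertex move solves one linear program and computes at most one rounding. A deletion move deletes each candidate at most once. Every move therefore takes time $\Pi$.

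The backtracking procedure has at most $sB+1$ rounds. Each solves at most $2^s$ linear programs, computes at most one rounding and runs at most one search. The procedure is called at most $I2^b$ times, always with $s\le b$.

*Heuristic H1.* A scale search makes at most $(B+2)^s$ moves. The total time is $(B+2)^{O(b)}\Pi$, which is polynomial because $(B+2)^b\le I(B+2)$.

*Heuristic H2.* Steps (a)–(c) take time $2^s\Pi$. Step (d) is empty if $K<t$. Otherwise one can construct, in time $2^{O(t)}\Pi$, a family of $2^{O(t)}\log(2K)$ maps $\Omega\to\{1,\dots,t\}$ such that every set of $t$ attributes is mapped injectively by some member (Alon, Yuster and Zwick, 1995). Composing these maps with the $t!$ bijections onto $A$ gives the required family. Since $t\le s^{1/4}$, a scale-free search takes time $2^{O(s)}\Pi$. The total time is $2^{O(b)}\Pi$, which is polynomial because $2^b\le2I$.
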